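# Low-Regret Reinforcement Learning for Linear MDPs With a Near-Optimal Learning Budget per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares value iteration learns a linear Markov decision process by solving one regression for each of the $H$ steps of the horizon. George John, Bhattacharyya, Maniu, Myrisiotis, and Wu (2024) proposed letting each step decide separately, within a budget, when to solve its regression again, but proved no regret bound for this scheme. We ask how small the budget of a step can be if the regret over $K$ episodes is to grow like $\sqrt K$. Known low-switching algorithms relearn every step $\widetilde O(dH)$ times, where $d$ is the feature dimension. We show that the answer is $\widetilde\Theta(d)$, so the horizon enters only through logarithms. We also show that a budget of $\widetilde O(d\sqrt H)$ suffices for the minimax regret rate $\widetilde O(d\sqrt{H^3K})$. Both algorithms use deterministic Markov policies and allow adversarial initial states.

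## 1 Introduction

An agent in episodic reinforcement learning (RL) makes $H$ decisions per episode and tries to collect nearly as much reward as the best policy. When the state space is large, it has to generalize across states. Linear Markov decision processes (MDPs) are a basic model in which this is provably possible.

The standard algorithm for this model is LSVI-UCB [JYWJ20]. Before each episode it passes backward through the horizon and solves a ridge regression at every step. Most of these passes can be skipped. Gao et al. [GXDY21] and Wang et al. [WZG21] make a pass only when the Gram matrix of *some* step has grown substantially, which happens $O(dH\log K)$ times. He et al. [HZZG23] reach the minimax regret with the same schedule. The number of policy changes cannot be reduced by more than logarithmic factors [GXDY21]. However, each pass relearns all $H$ steps, for a total of $\widetilde O(dH^2)$ regressions.

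George John et al. [GBMMW24] suggest a different design. In their algorithm LSVI-UCB-Adaptive, each step has its own learning condition and its own budget of learning episodes. A step may therefore keep an old solution after the next step has been relearned. They bound the time and space of this algorithm and study its regret experimentally. Their design raises the following question.

> How many times must a single step be relearned in order to obtain $\sqrt K$ regret?

Two things change at step $h$. Its Gram matrix doubles in some direction only $\widetilde O(d)$ times. Its regression target, on the other hand, changes whenever anything is learned at a later step. If each step tolerates a target that is out of date by a constant factor, these factors can compound along the horizon. Tolerating only a factor $1+1/H$ avoids this, but brings back $H$ times as many updates.

### 1.1 Our Contributions

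1. We replace the learning condition of [GBMMW24], which looks only at a step's own features, by one that tests whether its *target* has dropped by a factor $1+\delta$. This condition fires only $\widetilde O(d/\delta)$ times, however often the target changes (Lemma 6).
2. Applying it between fixed intervals of steps gives the minimax regret rate with budget $\widetilde O(d\sqrt H)$ (Theorem 7).
3. Our main result applies it on a binary tree of intervals, so that information crosses the horizon through only $O(\log H)$ outdated targets. This gives $\sqrt K$ regret with budget $\widetilde O(d)$ (Theorem 9).
4. Every algorithm with sublinear regret must change its decision rule $\Omega(d)$ times at each step (Proposition 13).

| Algorithm | Regret for large $K$, up to logarithms | Budget per step |
|---|---|---|
| LSVI-UCB [JYWJ20] | $d^{3/2}H^2\sqrt K$ | $K$ |
| Rare switching [GXDY21, WZG21] | $d^{3/2}H^2\sqrt K$ | $\widetilde O(dH)$ |
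| LSVI-UCB++ [HZZG23] | $dH^{3/2}\sqrt K$ | $\widetilde O(dH)$ |
| **Theorem 7** | $dH^{3/2}\sqrt K$ | $\widetilde O(d\sqrt H)$ |
| **Theorem 9** | $d^{3/2}H^{7/2}\sqrt K$ | $\widetilde O(d)$ |
| **Proposition 13** (any algorithm) | $o(K)$ | $\Omega(d)$ |

In [GBMMW24] the budget also limits the number of stored transitions. We study only the number of relearning operations, and our algorithms keep all their data.

### 1.2 Paper Outline

Section 2 reviews further related work, and Section 3 fixes notation. Section 4 presents the algorithms, their analysis, and the lower bound. Section 5 states what remains open. Appendix A proves three supporting lemmas.

## 2 Other Related Work

**Adaptivity.** Rare updates for linear bandits go back to [APS11]. Zhao et al. [ZHG24] obtain $\widetilde O(dH)$ policy changes for general function classes, again with full backward passes. For tabular MDPs with $S$ states and $A$ actions, Bai et al. [BXJW19] count changes at individual state-step pairs. Zhang et al. [ZZJ20] obtain $\widetilde O(SAH)$ such changes per step, using stages that grow by a factor $1+1/H$. With a fixed initial distribution and randomized policies, about $H$ rounds of planning suffice for $\sqrt K$ regret in tabular MDPs [ZJZJ22] and for $K^{3/4}$ regret in linear MDPs [HQS26]. Each of those rounds produces a policy for the whole horizon.

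**Minimax regret.** The lower bound $\Omega(d\sqrt{H^3K})$ is due to [ZGS21]. The statistical part of Theorem 7 follows [HZZG23, AJZ23, ZG22]: monotone estimates, variance weights, and splitting a target into the optimal value and a small remainder. What is new there is the update schedule and its analysis.

**Space.** Zanette and Wainwright [ZW22] obtain $\sqrt K$ regret with space polylogarithmic in $K$, using frozen targets and replayed policies. Kong et al. [KSWY21] use subsampling to keep the description of the bonuses short, which is also the purpose of our Lemma 4.

**Other ingredients.** Our second algorithm uses action elimination [EMM06] and treats uncertainty as a reward [WDYS20]. It acts greedily on a maximum of several action-value functions, as in generalized policy improvement [BDM+17]. The proof of Lemma 6 ends with an eluder-type argument [RV13]. Postponing the propagation of small changes is a familiar idea in dynamic shortest paths [KMP22].

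## 3 Preliminaries

We write $\|x\|_A=(x^\top Ax)^{1/2}$, $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$, and $\iota=\log(2dHK)$. The letter $C$ denotes absolute constants that may differ between occurrences. Those in the parameters of our algorithms are taken sufficiently large. The notation $\widetilde O$ hides powers of $\iota$.

**Theorem 1** (parts (a), (c): [APS11]; part (b): [ZG22, Theorem 4.3]). *Let $(\mathcal G_k)$ be a filtration. Let $x_k\in\mathbb R^d$ be $\mathcal G_k$-measurable with $\|x_k\|\le L$. Let $\eta_k$ be $\mathcal G_{k+1}$-measurable with $\mathbf E[\eta_k\mid\mathcal G_k]=0$ and $|\eta_k|\le R$. Put $Z_k=I+\sum_{i\le k}x_ix_i^\top$, $X_k=\|\sum_{i\le k}x_i\eta_i\|_{Z_k^{-1}}$, and $\gamma=d\log(1+KL^2/d)$.*

*(a) With probability at least $1-p$, $X_k\le R\sqrt{\gamma+2\log(1/p)}$ for all $k\le K$.*

*(b) Suppose also that $\mathbf E[\eta_k^2\mid\mathcal G_k]\le\nu^2$. Let $0<\epsilon\le R$ and $t=\log\big(32(\log(R/\epsilon)+1)K^2/p\big)$. With probability at least $1-p$, for all $k\le K$,*
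$$X_k\le12\nu\sqrt{\gamma t}+24t\max_{i\le k}|\eta_i|\,\|x_i\|_{Z_{i-1}^{-1}}+6t\epsilon .$$

*(c) It always holds that $\sum_{k\le K}\min\{1,\|x_k\|^2_{Z_{k-1}^{-1}}\}\le2\gamma$.*

### 3.1 Markov Decision Processes (MDPs)

We consider an episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H\ge2$, and transition kernels $P_h$. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. For a function $f$ on $\mathcal S$, we write $P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for its mean and variance under $P_h(\cdot\mid s,a)$.

**Definition 2** (Linear MDP [JYWJ20]). The MDP is linear with respect to a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h\rangle$ and $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$ for unknown vector-valued measures $\mu_h$ and vectors $\theta_h$. We assume $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

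Before episode $k$ the agent picks a Markov policy $\pi_k$, which consists of one *decision rule* per step. An adversary picks the initial state $s_{1,k}$. With the usual value functions $V_h^\pi$, $V_h^*$, and $Q_h^*$, the regret is $\sum_k(V_1^*-V_1^{\pi_k})(s_{1,k})$.

**Definition 3** (Budget). An algorithm has *budget $n$* if, in every run and for every step $h$, it solves at most $n$ regressions on the data of step $h$ and changes the decision rule of step $h$ at most $n$ times.

Our results state the regret in the original units. Inside the two algorithms and their analysis, **all rewards are divided by $H$**, so that all values lie in $[0,1]$.

## 4 Technical Contributions

We first describe the components that the two algorithms share.

### 4.1 Background: Regression With Short Records

The transition at step $h$ of episode $i$ has feature $\phi_{h,i}$. It receives a weight $\sigma_{h,i}^{-2}\le H$ before its reward and next state are seen. Let $\Lambda_h=I+\sum_i\sigma_{h,i}^{-2}\phi_{h,i}\phi_{h,i}^\top$, where the sum is over past episodes.

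A *regression at step $h$* with target $f:\mathcal S\to[0,1]$ computes
$$\Lambda_h^{-1}\sum_i\sigma_{h,i}^{-2}\phi_{h,i}\,f(s_{h+1,i})$$
and rounds it to a nearest point $w$ of the grid $(2dHK)^{-3}\mathbb Z^d$. Its output is $\widehat P_hf=\langle\phi,w\rangle$, which stays fixed until it is recomputed. Regressing on the observed rewards gives $\widehat r_h$ in the same way.

Our bonuses use a lazy version of $\Lambda_h$. Start with $\Gamma_h=I$. After each episode, as long as $\Gamma_h^{-1/2}\Lambda_h\Gamma_h^{-1/2}$ has a unit eigenvector $y$ with eigenvalue above $2$, add $vv^\top$ to $\Gamma_h$, where $v=\Gamma_h^{1/2}y$. Let $\bar v$ be $v$ rounded to the grid. For a parameter $\beta\ge1$, put
$$\Sigma_h=\tfrac23\Big(I+\sum\bar v\bar v^\top\Big),\qquad b_h(s,a)=\beta\,\|\phi(s,a)\|_{\Sigma_h^{-1}}.$$
The bonus $b_h$ never increases over time.

**Lemma 4.** *At most $Cd\iota$ vectors $\bar v$ are added at each step. At the start of every episode, $\Sigma_h\preceq\Lambda_h\preceq6\Sigma_h$.*

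The *record* of step $h$ lists, in order, its vectors $\bar v$ and its regression outputs $w$. Each entry carries one of $O(H)$ labels that gives its role. Both algorithms have a parameter $\mathsf{Budget}$. If a record is about to exceed $\mathsf{Budget}$ entries, the algorithm stops learning and keeps its previous policy. The decision rule of a step will be determined by its record, so Definition 3 holds with $n=\mathsf{Budget}$.

Every target used at step $h$ will be determined by a label and a prefix of the record of step $h+1$. An entry has at most $\exp(Cd\iota)$ possible values. Hence all these targets lie in a fixed class $\mathcal F_h$ with
$$\log|\mathcal F_h|\le\mathcal N:=C\cdot\mathsf{Budget}\cdot d\iota .$$

**Lemma 5.** *Suppose all weights are at most $\omega\in[1,H]$, and let $\bar\beta=C\sqrt{\omega\mathcal N}$. With probability at least $1-1/(2K)$, every regression satisfies, at all state-action pairs,*
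$$|\widehat P_hf-P_hf|\le\bar\beta\|\phi\|_{\Sigma_h^{-1}},\qquad|\widehat r_h-r_h|\le C\sqrt{d\iota}\,\|\phi\|_{\Sigma_h^{-1}},$$
*where $\Sigma_h$ is taken at the time of the regression.*

Both lemmas are proved in Appendix A.

### 4.2 A Learning Condition

Let $F:\mathcal S\to[0,1]$ be a function attached to step $h+1$ that only decreases over time. Let $\widetilde F$ be a *snapshot*, that is, the value of $F$ when it was last copied. Step $h$ maintains estimates $\widehat P_hF$ and $\widehat P_h\widetilde F$. It recomputes them before an episode if $F$, $\widetilde F$, or $\Sigma_h$ has changed.

The test $\mathrm{Learn}_\delta(\widetilde F,F)$ *fires* in an episode if, at the pair played at step $h$,
$$\widehat P_h\widetilde F>(1+\delta)\,\widehat P_hF+4b_h. \tag{1}$$
After it fires, the snapshot is refreshed before the next episode. It may also be refreshed for other reasons.

**Lemma 6.** *Let $1/H\le\delta\le1$. Consider an initial sequence of episodes in which both estimates have error at most $b_h$.*

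*(i) When the test does not fire, $P_h\widetilde F\le(1+\delta)P_hF+7b_h$ at the played pair.*

*(ii) The test fires at most $Cd\iota/\delta$ times.*

*Proof.* The estimation errors in (1) add up to at most $3b_h$, which gives (i).

For (ii), suppose the test fires $n$ times. Let $\phi_j$, $\widetilde F_j$, $F_j$ be the feature and the two functions at the $j$-th firing. Then $\widetilde F_1\ge F_1\ge\widetilde F_2\ge F_2\ge\dots\ge0$. Let $p_j$ be the value of $P_h\widetilde F_j$ at the $j$-th pair. At that pair, (1) gives $p_j>(1+\delta)P_hF_j+b_h$, and $b_h\ge\|\phi_j\|/\sqrt{1+HK}$. Define
$$x_j=\frac{2\phi_j}{\delta p_j},\qquad y_j=\int(\widetilde F_j-F_j)\,d\mu_h .$$
Then $\|x_j\|\le2H\sqrt{1+HK}$, $\|y_j\|\le\sqrt d$, and $\langle x_j,y_j\rangle\ge\frac2\delta\cdot\frac{\delta}{1+\delta}\ge1$.

The functions $\widetilde F_j-F_j$ are nonnegative, and their sum over $j>i$ is at most $\widetilde F_i$. Since $\langle\phi_i,\mu_h\rangle$ is a probability measure, we get
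$$\langle x_i,y_j\rangle\ge0\qquad\text{and}\qquad\sum_{j>i}\langle x_i,y_j\rangle\le\frac2\delta .$$

Select each index independently with probability $q=\delta/4$. Then discard each selected $j$ for which the sum of $\langle x_i,y_j\rangle$ over selected $i<j$ exceeds $1$. By Markov's inequality, the expected number of discarded indices is at most $q^2\cdot2n/\delta=qn/2$. So there is a set $T$ of at least $\delta n/8$ indices with $\sum_{i\in T,\,i<j}\langle x_i,y_j\rangle\le1$ for every $j\in T$.

For $j\in T$, put $Z_j=I/d+\sum_{i\in T,\,i<j}x_ix_i^\top$. Then $\|y_j\|_{Z_j}^2\le2$, so Cauchy-Schwarz gives $\|x_j\|^2_{Z_j^{-1}}\ge1/2$. Each element of $T$ thus multiplies the determinant by at least $3/2$, and
$$(3/2)^{|T|}\le\big(1+K\max_j\|x_j\|^2\big)^d .$$
Hence $\delta n/8\le|T|\le Cd\iota$. ∎

### 4.3 LSVI-UCB With Fixed Intervals of Steps

Let $B=\lceil\sqrt H\rceil$. Split $[H]$ into at most $B$ *blocks*, each of at most $B$ consecutive steps. Set $\delta=1/B$, $\mathsf{Budget}=Cd\iota B$, and $\beta=C\sqrt d\,\iota$. Let $\bar b_h=\bar\beta\|\phi\|_{\Sigma_h^{-1}}$, with $\bar\beta$ from Lemma 5 for $\omega=H$.

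Algorithm 1 maintains upper and lower estimates $\overline Q_h$ and $\underline Q_h$, initially $1$ and $0$. Their maxima over actions are $\overline V_h$ and $\underline V_h$, and both are $0$ for $h=H+1$. Put $D_h=\overline V_h-\underline V_h$. Step $h$ holds snapshots $u_{h+1}$ of $\overline V_{h+1}$ and $\ell_{h+1}$ of $\underline V_{h+1}$.

Each step $h<H$ that ends a block runs the test $\mathrm{Learn}_\delta(u_{h+1}-\ell_{h+1},D_{h+1})$. Each of its two estimates is computed as a difference of two regressions.

**Algorithm 1** (LSVI-UCB-Blocks). For each episode $k=1,\dots,K$:

1. Mark a block if $k=1$, if $\Sigma_h$ has just changed for some $h$ in the block, or if the test at its last step fired in episode $k-1$.
2. For each step $h$ in a marked block, in decreasing order:
   - Set $u_{h+1}:=\overline V_{h+1}$ and $\ell_{h+1}:=\underline V_{h+1}$.
   - Compute $\widehat r_h$, $\widehat P_hu_{h+1}$, $\widehat P_h\ell_{h+1}$, and $\widehat P_h(u_{h+1}^2)$.
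   - Set $\overline Q_h:=\min\{\overline Q_h,\operatorname{clip}(\widehat r_h+\widehat P_hu_{h+1}+b_h)\}$.
   - Set $\underline Q_h:=\max\{\underline Q_h,\operatorname{clip}(\widehat r_h+\widehat P_h\ell_{h+1}-b_h)\}$.
3. Play greedily with respect to $\overline Q_h$. At the pair played at step $h$, writing $u=u_{h+1}$ and $\ell=\ell_{h+1}$, set
$$\sigma_{h,k}^2:=\max\Big\{\tfrac1H,\ \ \widehat P_h(u^2)-\operatorname{clip}(\widehat P_hu)^2+3\bar b_h,\ \ \mathcal N(\widehat P_hu-\widehat P_h\ell+2\bar b_h),\ \ \mathcal N\|\phi\|_{\Sigma_h^{-1}}\Big\}. \tag{2}$$

Here and below, ties between actions are broken in a fixed order.

**Theorem 7.** *Algorithm 1 has budget $O(d\sqrt H\,\iota)$ and expected regret $\widetilde O\big(d\sqrt{H^3K}+d^{9/2}H^{7/2}\big)$.*

Call a regression *accurate* if it satisfies the bound of Lemma 5 and, unless its target is $u_{h+1}^2$, has error at most $b_h/2$ everywhere. As long as all regressions so far are accurate, induction over the updates gives
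$$r_h+P_h\ell-2b_h\ \le\ \underline Q_h\ \le\ Q_h^*\ \le\ \overline Q_h\ \le\ r_h+P_hu+2b_h. \tag{3}$$
During each episode this holds with the current $b_h$, because a change of $\Sigma_h$ marks its block.

Under the same assumption, the second entry of (2) lies in $[\mathbb V_hu,\ \mathbb V_hu+6\bar b_h]$. The third lies between $\mathcal NP_h(u-\ell)$ and $\mathcal N(P_h(u-\ell)+4\bar b_h)$. Moreover, $\mathbb V_hu\le2\mathbb V_hV^*_{h+1}+2P_h(u-\ell)$, since $\ell\le V^*_{h+1}\le u$. Therefore
$$\max\{\mathbb V_hu,\ \mathcal NP_h(u-\ell)\}\ \le\ \sigma_{h,k}^2\ \le\ \tfrac1H+2\mathbb V_hV^*_{h+1}+2\mathcal NP_h(u-\ell)+8\mathcal N\bar b_h. \tag{4}$$

**Lemma 8.** *With probability at least $1-1/K$, all regressions of Algorithm 1 are accurate.*

The proof is in Appendix A.

*Proof of Theorem 7.* Call an episode *good* if all regressions solved before it are accurate. This depends only on the past. By Lemma 8, the other episodes contribute at most $1$ to the rescaled expected regret.

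*The budget is not exhausted.* While regressions are accurate, Lemmas 4 and 6 show that a block is marked at most $1+B\cdot Cd\iota+Cd\iota B$ times. Each marking adds $O(1)$ entries to the records of its steps and of the step just before it. So learning has not stopped before any good episode.

*One good episode.* Condition on the past and on $s_1$, and evaluate all functions along the trajectory. Let $\chi_h$ indicate that a test at step $h$ fires, and let $Y=\sum_h(b_h+\chi_h)$. The cost of using a snapshot at step $h$ is
$$\zeta_h=P_h(u_{h+1}-\overline V_{h+1})+P_h(\underline V_{h+1}-\ell_{h+1}).$$
Both terms are nonnegative. They vanish unless step $h$ runs a test, in which case Lemma 6(i) gives
$$\zeta_h\le\delta P_hD_{h+1}+7b_h+\chi_h .$$

The played action maximizes $\overline Q_h$, so (3) gives $D_h(s_h)\le P_hD_{h+1}+\zeta_h+4b_h$. There are at most $B$ tests. Unrolling the recursion, we obtain
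$$\mathbf E\,D_h(s_h)\le11(1+\delta)^B\,\mathbf EY\le30\,\mathbf EY\quad\text{for all }h,\qquad\mathbf E\sum_h\zeta_h\le37\,\mathbf EY. \tag{5}$$
By (3) we also have $\overline V_h(s_h)\le r_h+P_h\overline V_{h+1}+\zeta_h+2b_h$. Since $V_1^*\le\overline V_1$, the regret of the episode is at most $39\,\mathbf EY$.

Next we bound the quantities $\sigma_{h,k}^2$. Using $0\le P_hV^*_{h+1}\le V_h^*(s_h)\le1$,
$$\mathbf E\sum_h\mathbb V_hV^*_{h+1}\le\mathbf E\sum_h\big(V_h^*(s_h)^2-(P_hV^*_{h+1})^2\big)\le2\,\mathbf E\sum_h\big(V_h^*(s_h)-P_hV^*_{h+1}\big)\le2 .$$
Also, $P_h(u_{h+1}-\ell_{h+1})=P_hD_{h+1}+\zeta_h$. So (4) and (5) yield
$$\mathbf E\sum_h\sigma_{h,k}^2\le5+\kappa\,\mathbf EY,\qquad\text{where }\kappa=C\mathcal N(H+\bar\beta/\beta).$$

*Summing over episodes.* Let $\overline Y$ be the expected sum of $Y$ over good episodes. By Lemma 6(ii), the indicators $\chi_h$ contribute at most $Cd\iota B^2\le CdH\iota$.

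Lemma 4 gives $b_h\le\sqrt6\,\beta\,\sigma_{h,k}\|\phi_{h,k}/\sigma_{h,k}\|_{\Lambda_h^{-1}}$. The last entry of (2) ensures that this norm is at most $1$. By Cauchy-Schwarz, Theorem 1(c), and Jensen's inequality,
$$\overline Y\le CdH\iota+C\beta\sqrt{dH\iota\,(K+\kappa\overline Y)}.$$
Hence $\overline Y\le C\big(\beta\sqrt{dHK\iota}+\beta^2dH\iota\kappa\big)$.

Finally, $\mathcal N=\widetilde O(d^2H^{1/2})$ and $\bar\beta=\widetilde O(dH^{3/4})$, so $\kappa=\widetilde O(d^{5/2}H^{3/2})$. Thus $\overline Y=\widetilde O(d\sqrt{HK}+d^{9/2}H^{5/2})$. Multiplying by $H$ restores the original units. ∎

Algorithm 1 therefore has the same leading regret term as LSVI-UCB++, while relearning each step about $\sqrt H$ times less often.

### 4.4 LSVI-UCB With Nested Intervals of Steps

Algorithm 1 loses a factor $1+\delta$ at every block boundary, so shorter blocks would require a finer test. To escape this trade-off we separate two tasks. Rare passes through the whole horizon *eliminate* actions that are provably suboptimal. Among the surviving actions, the agent only tries to reach some uncertain state-action pair. A plan for reaching one such pair can be assembled from $O(\log H)$ intervals, and we discount the plan once per interval.

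We use a binary tree whose nodes are intervals of steps. The root $[H]$ has children $\{1\}$ and $\{2,\dots,H\}$. Every other interval with at least two steps is split as evenly as possible. We write $L(I)$ and $R(I)$ for the earlier and later child of an internal node $I$. Leaves have height $0$, and the root has height at most $m=\lceil\log_2H\rceil+1$. Set
$$\delta=1/m,\qquad\rho_j=\big(2(1+\delta)^3\big)^j,\qquad\rho_I=\rho_{\operatorname{height}(I)}\le81H,\qquad\mathsf{Budget}=Cd\iota m^2 .$$

All regression weights are $1$. We take $\beta=C\sqrt{\mathcal N}=O(d\iota m)$, so that the errors in Lemma 5 are at most $b_h/2$. The *uncertainty* of a state-action pair is
$$g_h=\min\{1,\,4b_h/\delta\}.$$

The algorithm maintains sets $A_h(s)$ of surviving actions, initially $\mathcal A$. They are represented implicitly by the record of step $h$.

Each node $J$ has a *certificate* $F_J$, which is a function of the state at the first step of $J$. For a leaf it is always $F_{\{h\}}(s)=\max_{a\in A_h(s)}g_h(s,a)$. For an internal node it is initially $1$. Each node other than the root has a snapshot $\widetilde F_J$. If $J$ starts at step $h+1\ge2$, then step $h$ runs $\mathrm{Learn}_\delta(\widetilde F_J,F_J)$, which we call the test of $J$.

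**Procedure Eliminate.** Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $\overline Q_h:=\operatorname{clip}(\widehat r_h+\widehat P_h\overline V_{h+1}+b_h)$ and $\underline Q_h:=\operatorname{clip}(\widehat r_h+\widehat P_h\underline V_{h+1}-b_h)$.
2. Let $\overline V_h(s)$ and $\underline V_h(s)$ be their maxima over $A_h(s)$.
3. Set $A_h(s):=\{a\in A_h(s):\overline Q_h(s,a)\ge\min\{\underline V_h(s),\overline V_h(s)\}\}$.

**Procedure Route$(I)$**, for an internal node with $L(I)=\{i,\dots,j\}$.

1. Set $\widetilde F_{L(I)}:=F_{L(I)}$, $\widetilde F_{R(I)}:=F_{R(I)}$, and $V^I_{j+1}:=\widetilde F_{R(I)}$.
2. For $h=j,\dots,i$, set $U_h^I:=(1-g_h)\operatorname{clip}(\widehat P_hV^I_{h+1}-b_h)$ and $V_h^I(s):=\max_{a\in A_h(s)}U_h^I(s,a)$.
3. Set $F_I:=\min\{F_I,\ (1+\delta)\widetilde F_{L(I)}+V_i^I\}$.

The functions assigned by Route$(I)$ stay fixed until its next call.

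**Algorithm 2** (LSVI-UCB-Tree). For each episode $k=1,\dots,K$:

1. If $k=1$, if $\Sigma_1$ has just changed, or if the test of $\{2,\dots,H\}$ fired in episode $k-1$, call Eliminate and mark all internal nodes. Otherwise, mark the parent of each node whose test fired in episode $k-1$.
2. Call Route$(I)$ for each marked node $I$, children before parents.
3. At step $h$ and state $s$, play an action that attains
$$M_h(s):=\max_{a\in A_h(s)}\ \max\Big\{g_h(s,a),\ \max_{I:\,h\in L(I)}\frac{U_h^I(s,a)}{\rho_I}\Big\}. \tag{6}$$

**Theorem 9.** *Algorithm 2 has budget $O(d\iota\log^2H)$ and expected regret $\widetilde O(d^{3/2}H^{7/2}\sqrt K)$.*

We now call an episode *good* if every regression solved before it has error at most $b_h/2$, with $b_h$ taken at the time of the regression. The next three lemmas apply up to and including any good episode. For an interval $J$, define
$$W_J(s)=\max_\pi\ \mathbf E_\pi\Big[1-\prod_{h\in J}\big(1-g_h(s_h,a_h)\big)\Big].$$
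Here the trajectory starts in $s$ at the first step of $J$, and $\pi$ ranges over policies that use only surviving actions.

We first show that a certificate remains valid however old it is.

**Lemma 10.** *For every node $J$, the certificate $F_J$ takes values in $[0,1]$, never increases, and satisfies $F_J\ge W_J$.*

*Proof.* The functions $g_h$ only decrease and the sets $A_h(s)$ only shrink. Together with line 3 of Route, this gives the first two claims. It also shows that $W_J$ only decreases. For a leaf, $F_J=W_J$. So it suffices to check that Route$(I)$ preserves $F_I\ge W_I$.

If $g_h<1$, then $b_h=\delta g_h/4$. If $g_h=1$, then $U_h^I=0$. In both cases, at the time of the call,
$$(1-g_h)P_hV^I_{h+1}-\delta g_h\ \le\ U_h^I\ \le\ P_hV^I_{h+1}. \tag{7}$$

Fix a policy that uses surviving actions, and let $\Pi_h=\prod_{i\le t<h}(1-g_t(s_t,a_t))$. Note that $\sum_{h=i}^j\Pi_hg_h=1-\Pi_{j+1}$. Unrolling the left inequality of (7) along this policy gives
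$$V_i^I(s)\ge\mathbf E\big[\Pi_{j+1}\widetilde F_{R(I)}(s_{j+1})\big]-\delta\,\mathbf E[1-\Pi_{j+1}].$$
Since the certificates of both children are valid,
$$\mathbf E\Big[1-\prod_{h\in I}(1-g_h)\Big]\le\mathbf E[1-\Pi_{j+1}]+\mathbf E\big[\Pi_{j+1}\widetilde F_{R(I)}(s_{j+1})\big]\le(1+\delta)\widetilde F_{L(I)}(s)+V_i^I(s).$$
Taking the maximum over policies completes the proof. ∎

Next, the certificate of the root bounds the regret.

**Lemma 11.** *Every policy $\pi$ that uses only surviving actions satisfies $V_1^*-V_1^\pi\le4H\,F_{[H]}$.*

*Proof.* The sets $A_h$ and the certificate $F_{[H]}$ change only in episodes that call Eliminate. We may therefore evaluate everything just after line 2 of the last such episode. Induction over the calls, and backward induction over $h$, show that $\underline Q_h\le Q_h^*\le\overline Q_h$ and that optimal actions always survive.

Write $W_h=W_{\{h,\dots,H\}}$ and $W_{H+1}=0$. For every surviving pair $(s,a)$,
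$$W_h(s)\ \ge\ g_h+(1-g_h)P_hW_{h+1}\ \ge\ P_hW_{h+1}. \tag{8}$$

Let $\Delta_h(s)=\max_{a\in A_h(s)}(\overline Q_h-\underline Q_h)(s,a)$ and $\Delta_{H+1}=0$. The action that attains $\overline V_h(s)$ survives, so $\overline V_h-\underline V_h\le\Delta_h$. Consequently,
$$\overline Q_h-\underline Q_h\le\min\{1,\,4b_h+P_h\Delta_{h+1}\}\le\min\{1,\,g_h+P_h\Delta_{h+1}\}.$$
For $g,x\in[0,1]$ we have $\min\{1,g+2x\}\le2(g+(1-g)x)$, as one checks separately for $x\ge1/2$ and $x<1/2$. With (8), backward induction gives $\Delta_h\le2W_h$.

A surviving action has $\overline Q_h(s,a)\ge\underline V_h(s)$. Therefore
$$V_h^*(s)-Q_h^*(s,a)\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)\le4W_h(s).$$
The difference $(V_1^*-V_1^\pi)(s_1)$ is the expected sum of these gaps along a trajectory of $\pi$. By (8) and Lemma 10, $\mathbf E_\pi W_h(s_h)\le W_1(s_1)\le F_{[H]}(s_1)$ for each $h$. ∎

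The last lemma is the key step. The agent may change plans at every step, and so it may meet an outdated snapshot at every step. The discounts $\rho_I$ pay for each of these as it occurs, so that nothing compounds.

**Lemma 12.** *In a good episode, conditionally on the past and on $s_1$,*
$$F_{[H]}(s_1)\le82H\cdot\mathbf E\Big[\max_hg_h(s_h,a_h)+\mathbf 1[\text{some test fires}]\Big].$$

*Proof.* Let $(s,a)$ be the pair played at step $h$. Suppose that $M_h(s)>g_h(s,a)$ and that no test at step $h$ fires. We claim that
$$M_h(s)\le P_hM_{h+1}(s,a). \tag{9}$$

By assumption, $M_h(s)=U_h^I(s,a)/\rho_I$ for some node $I$ with $h\in L(I)$. In particular $h<H$. The right inequality of (7) involves only functions that stay fixed between calls of Route$(I)$, so $M_h(s)\le P_hV^I_{h+1}(s,a)/\rho_I$.

Every internal node is routed whenever the action sets change. Hence (6) gives
$$V^J_{h+1}\le\rho_JM_{h+1}\qquad\text{whenever }h+1\in L(J). \tag{10}$$
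If $h+1\in L(I)$, this proves (9).

Otherwise $R(I)$ starts at step $h+1$, and $V^I_{h+1}=\widetilde F_{R(I)}$. Put $z=\max\{M_h(s),\,P_hM_{h+1}(s,a)\}$. Since $g_h(s,a)<M_h(s)\le1$, we have $b_h(s,a)=\delta g_h(s,a)/4\le\delta z/4$. We show by induction on $j$ that every node $J$ of height $j$ that starts at step $h+1$ satisfies
$$P_h\widetilde F_J(s,a)\le\frac{\rho_{j+1}}{1+\delta}\,z. \tag{11}$$

First we check that $P_hF_J(s,a)\le2\rho_jz$. If $J$ is a leaf, this follows from $F_J\le M_{h+1}$. If $J$ is internal, then $F_J\le(1+\delta)\widetilde F_{L(J)}+V^J_{h+1}$. The first term has mean at most $\rho_jz$ by the induction hypothesis, and so does the second by (10).

The test of $J$ does not fire, so Lemma 6(i) gives
$$P_h\widetilde F_J(s,a)\le2(1+\delta)\rho_jz+\tfrac74\delta z\le2(1+\delta)^2\rho_jz .$$
This is (11). Applying it to $J=R(I)$, whose height is less than that of $I$, yields $M_h(s)\le z/(1+\delta)<z$. So $z=P_hM_{h+1}(s,a)$, and (9) follows.

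Let $\tau$ be the first step at which $M_h(s_h)=g_h(s_h,a_h)$ or a test fires. Step $H$ lies in no $L(I)$, so $\tau\le H$. By (9), the process $M_h(s_h)$ stopped at $\tau$ is a submartingale. Therefore
$$M_1(s_1)\le\mathbf E\,M_\tau(s_\tau)\le\mathbf E\Big[\max_hg_h(s_h,a_h)+\mathbf 1[\text{some test fires}]\Big].$$

Finally, $\widetilde F_{\{1\}}=F_{\{1\}}$, because the root is routed whenever $A_1$ or $\Sigma_1$ changes. So
$$F_{[H]}\le(1+\delta)F_{\{1\}}+V_1^{[H]}\le(2+81H)M_1\le82H\,M_1 .\qquad∎$$

*Proof of Theorem 9.* By Lemma 5, episodes that are not good contribute at most $1$ to the rescaled expected regret.

*The budget is not exhausted.* Let $N=Cd\iota m$, and consider the run for as long as all regression errors are at most $b_h/2$. By Lemmas 4 and 6, each $\Sigma_h$ receives at most $N$ vectors and each test fires at most $N$ times. So Eliminate is called at most $2N+1$ times. Each internal node is routed at most $4N+1$ times, since it is marked only by those calls and by the tests of its two children. It follows that every certificate and every snapshot changes $O(N)$ times.

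A step $h$ lies in $L(I)$ for at most $m$ nodes $I$, and at most $m+1$ nodes start at step $h+1$. Its record thus has $O(mN)=O(d\iota m^2)$ entries. So learning has not stopped before any good episode.

*The regret.* By Lemmas 11 and 12, the rescaled regret of a good episode is at most
$$328H^2\,\mathbf E\Big[\max_hg_h(s_h,a_h)+\mathbf 1[\text{some test fires}]\Big].$$
Summing over good episodes, Cauchy-Schwarz, Lemma 4, and Theorem 1(c) give
$$\sum_k\max_hg_h(s_{h,k},a_{h,k})\le\Big(K\sum_{k,h}g_h(s_{h,k},a_{h,k})^2\Big)^{1/2}\le Cm\beta\sqrt{dHK\iota},$$
where each $g_h$ is the one in force in episode $k$.

The tree has fewer than $2H$ nodes, so some test fires in at most $\min\{K,2HN\}\le\sqrt{2HNK}$ good episodes. Since $\beta=\widetilde O(d)$, the rescaled expected regret is $\widetilde O(d^{3/2}H^{5/2}\sqrt K)$. Multiplying by $H$ completes the proof. ∎

Algorithm 2 thus solves $\widetilde O(dH)$ regressions in total, where full backward passes solve $\widetilde O(dH^2)$. Both of our algorithms change their policy in only $\widetilde O(dH)$ episodes. Both run in time $K\cdot\mathrm{poly}(d,H,|\mathcal A|,\log K)$, since every function they use can be evaluated from a record.

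### 4.5 A Lower Bound

The budget of Theorem 9 is optimal up to logarithmic factors. The argument is the usual one for switching costs [BXJW19], applied to each step separately.

**Proposition 13.** *Let $d\ge2$, $n=\lfloor d/2\rfloor$, $K\ge n$, and $G\subseteq[H]$. Consider any algorithm, possibly randomized and with stochastic decision rules. Suppose that on every linear MDP of dimension $d$, its expected total number of rule changes at the steps in $G$ is at most $n|G|/4$. Then on some instance its expected regret is at least $|G|K/8$.*

*Proof.* Take $n$ states and two actions, and give the $2n$ pairs distinct standard basis vectors as features. The state never changes within an episode. For each state $j$ and step $h$, one action, chosen independently and uniformly, has reward $1$. The other has reward $0$. This MDP satisfies Definition 2.

The adversary runs $n$ phases of $\lfloor K/n\rfloor$ episodes, and starts every episode of phase $j$ in state $j$. Let $q_{j,h}$ be the probability that the rule of step $h$ assigns to the wrong action in state $j$, in the first episode of phase $j$. State $j$ has not been visited before, so $\mathbf Eq_{j,h}=1/2$.

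The regret incurred at step $h$ during phase $j$ is at least
$$\lfloor K/n\rfloor\big(q_{j,h}-\mathbf 1[\text{the rule of step }h\text{ changes during phase }j]\big).$$
Summing over $j\in[n]$ and $h\in G$, the regret has expectation at least $\lfloor K/n\rfloor\,n|G|/4\ge|G|K/8$. Some choice of the rewards attains this bound. ∎

## 5 Conclusion

We showed that $\widetilde\Theta(d)$ relearning operations per step are necessary and sufficient for $\mathrm{poly}(d,H)\sqrt K$ regret in linear MDPs, and that $\widetilde O(d\sqrt H)$ suffice for the minimax rate.

We do not know whether one algorithm can have both the minimax regret and budget $\widetilde O(d)$. At the minimax rate, our upper and lower bounds on the budget differ by a factor of $\sqrt H$, up to logarithms. It would also be interesting to combine these schedules with the space savings of [ZW22, GBMMW24].

## A Proofs of the Supporting Lemmas

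### A.1 Proof of Lemma 4

Suppose $\Gamma_h\preceq\Lambda_h$. Then all eigenvalues of $\Gamma_h^{-1/2}\Lambda_h\Gamma_h^{-1/2}$ are at least $1$. If its eigenvector $y$ has eigenvalue above $2$, then this matrix dominates $I+yy^\top$. So adding $vv^\top$ preserves $\Gamma_h\preceq\Lambda_h$, and it doubles $\det\Gamma_h$.

Since $\Lambda_h\preceq(1+HK)I$, at most $d\log_2(1+HK)$ vectors are added, each of norm at most $\sqrt{1+HK}$. When the additions stop, $\Lambda_h\preceq2\Gamma_h$.

By the choice of the grid, $\sum\|vv^\top-\bar v\bar v^\top\|\le1/2$ in operator norm. As $\Gamma_h\succeq I$, this gives $\Gamma_h/3\preceq\Sigma_h\preceq\Gamma_h$, and the lemma follows. ∎

### A.2 Proof of Lemma 5

Fix $h$. Let $x_i=\phi_{h,i}/\sigma_{h,i}$ and
$$\eta_i(f)=\big(f(s_{h+1,i})-P_hf(s_{h,i},a_{h,i})\big)/\sigma_{h,i}.$$
Let $\mathcal G_i$ contain the history up to and including the action $a_{h,i}$.

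With $w_f=\int f\,d\mu_h$, the unrounded regression vector equals $w_f+\Lambda_h^{-1}(\sum_ix_i\eta_i(f)-w_f)$. Rounding moves it by at most $1$ in the $\Lambda_h$-norm. By Cauchy-Schwarz and Lemma 4,
$$|\widehat P_hf-P_hf|\le\|\phi\|_{\Sigma_h^{-1}}\Big(\Big\|\sum_ix_i\eta_i(f)\Big\|_{\Lambda_h^{-1}}+\sqrt d+1\Big). \tag{12}$$

Apply Theorem 1(a) to each $f\in\mathcal F_h$, with $R=\sqrt\omega$ and $p=e^{-\mathcal N}/(4HK)$. For the rescaled rewards, use the analogue of (12) with $R=1$ and $p=1/(4HK)$. A union bound over $h$ and $f$ completes the proof. ∎

### A.3 Proof of Lemma 8

We keep the notation of Section A.2 and write $V^*=V^*_{h+1}$. If $|f|\le1$, the first and last entries of (2) give
$$|\eta_i(f)|\le2\sqrt H,\qquad|\eta_i(f)|\,\|x_i\|_{Z_{i-1}^{-1}}\le2/\mathcal N .$$

We apply Theorem 1(b), with $\epsilon=1/\mathcal N$, to two kinds of sequences. Variances are evaluated at $(s_{h,i},a_{h,i})$, so the indicators below are $\mathcal G_i$-measurable.

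- For $\eta_i(V^*)\,\mathbf 1[\mathbb V_hV^*\le4\sigma_{h,i}^2]$, take $\nu=2$ and $p=1/(4HK)$. Then $t=O(\iota)$, and the bound is $O(\sqrt d\,\iota)$.
- For $\eta_i(f-V^*)\,\mathbf 1[\mathbb V_h(f-V^*)\le\sigma_{h,i}^2/\mathcal N]$, with $f\in\mathcal F_h$, take $\nu^2=1/\mathcal N$ and $p=e^{-\mathcal N}/(4HK)$. Then $t=O(\mathcal N)$, and the bound is $O(\sqrt{d\iota})$.

With probability at least $1-1/K$, these bounds hold for all $h$ and $f$, and so does the conclusion of Lemma 5. On this event we show, by induction in order of time, that every regression is accurate. For the rewards and for the targets $u_{h+1}^2$, Lemma 5 suffices.

Any other target $f$ is one of $\overline V_{h+1}$, $\underline V_{h+1}$, or their present snapshots. Fix an earlier episode $i$, and let $\ell,u$ be the snapshots that step $h$ held in that episode. By monotonicity, the induction hypothesis, and (3), both $f$ and $V^*$ lie between $\ell$ and $u$. Hence (4) gives
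$$\mathbb V_h(f-V^*)\le P_h(u-\ell)\le\sigma_{h,i}^2/\mathcal N,\qquad\mathbb V_hV^*\le2\mathbb V_hu+2P_h(u-\ell)\le4\sigma_{h,i}^2 .$$

So all the indicators above equal $1$. Since $\eta_i(f)=\eta_i(V^*)+\eta_i(f-V^*)$, inequality (12) bounds the error by $C\sqrt d\,\iota\,\|\phi\|_{\Sigma_h^{-1}}$. This is at most $b_h/2$ by the choice of $\beta$. ∎
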